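# Error-Tolerant Local-to-Global Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-to-global algorithms learn a neighborhood for each variable and assemble the neighborhoods into a directed acyclic graph (DAG). The soundness and completeness theorem for graph growing structure learning (GGSL) assumes faithfulness and infinite data, and its argument needs every neighborhood to be correct. We give an assembly procedure that tolerates errors. Suppose the true DAG has in-degree at most $k$, and $t$ unknown neighborhoods are arbitrarily wrong. In expected polynomial time, the procedure returns a DAG that is Markov equivalent to the true one outside a set of $O(kt\log(kt)\log\log(kt))$ nodes. This bound depends neither on the number of variables nor on the maximum degree. It yields a soundness and completeness theorem for finite samples from unfaithful distributions, with exact recovery as the case $t=0$. A loss linear in $t$ is unavoidable, and any improvement of the logarithmic factors would carry over to directed feedback vertex set. For bounded-degree networks with random parameters, polylogarithmically many samples give a DAG that is correct at almost every node.

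## 1. Introduction

Finding a best-scoring Bayesian network (BN) is NP-hard, even in the large-sample limit (Chickering et al., 2004). Local-to-global methods avoid the search over all DAGs by learning the structure around each variable and then combining the pieces (Margaritis & Thrun, 1999; Niinimäki & Parviainen, 2012). Gao, Fadnis and Campbell (2017) proposed GGSL, which grows the graph one target at a time. Their main theorem states that GGSL returns the true Markov equivalence class under faithfulness and infinite data.

Both assumptions have been relaxed for other algorithms. Faithfulness can be replaced by adjacency and orientation faithfulness (Ramsey et al., 2006), or by uniqueness of the sparsest representation at the price of an exponential search (Raskutti & Uhler, 2018). The algorithms of Lam et al. (2022) and Franquesa Monés et al. (2026) also survive some violations. Finite samples suffice under strong faithfulness (Kalisch & Bühlmann, 2007), although that condition is very restrictive in large graphs (Uhler et al., 2013). Each of these theorems places a condition on the whole network and gives no conclusion if it fails in one place.

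Other work allows for errors. Conservative methods withhold doubtful conclusions (Spirtes & Zhang, 2014; Jahn et al., 2026). Hyttinen et al. (2014) resolve conflicting tests by exact optimization, with exponential worst-case cost. Harviainen et al. (2026) study when exact identification survives a bounded number of wrong tests. We know of no earlier polynomial-time method that returns a DAG whose error is bounded nearly linearly in the number of local mistakes.

The obstacle is that being a DAG is a global property. Suppose arcs are inserted one at a time, and an arc is skipped if it closes a cycle. Take an out-tree whose leaves are matched to the leaves of an in-tree, and add one false arc from the sink to the source. If the matching is inserted last, all of it is lost. Moreover, a conflict need not show up as a directed cycle, since orienting the undecided edges may force false V-structures.

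We show that the damage can always be limited. Our procedure, `Assemble`, accepts the output of any local learner. If $t$ local structures are wrong, its result is correct outside $O(kt\log(kt)\log\log(kt))$ nodes (Theorem 2). Combined with a simple score-based local step, it removes both assumptions of the GGSL theorem: $t$ becomes the number of nodes at which faithfulness fails or is too weak for the sample size (Theorem 3). Exact recovery for $t=0$ follows from known arguments; the contribution is the bound for every $t$.

The proof has two main parts. We show that every obstruction to assembling the local structures is either a conflicting pair or a cycle in an auxiliary digraph. We then extend the feedback set theorem of Seymour (1995) and Even et al. (1998) from single vertices to groups of vertices of low rank. No result of Gao et al. (2017) is used.

**Notation:** Lowercase letters such as $a,b,u,v$ denote nodes, and $V$ is the set of all $n\ge2$ nodes. We write $\mathrm{Ent}$ for entropy and $I$ for conditional mutual information, in nats; hats denote empirical values. For node costs $c_v$, let $c(X)=\sum_{v\in X}c_v$. Finally,
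$$\Psi(z)=z\,\log_2(z+2)\,\log_2\log_2(z+4).$$
This function is increasing, with $\Psi(z)\ge z$ and $\Psi(0)=0$.

## 2. Technical Preliminaries

Each variable takes between 2 and $r$ values. We observe $m\ge3$ independent samples from a distribution $P$ that is Markov to a DAG $G^0$ of in-degree at most $k$, where $k\ge1$. In a DAG, two nonadjacent nodes are d-separated by the parents of the one that comes later in a topological order.

A *V-structure* at $v$ is a path $a\to v\leftarrow b$ with $a,b$ nonadjacent. Two DAGs are *Markov equivalent*, written $G\equiv G'$, exactly when they have the same adjacencies and V-structures (Verma & Pearl, 1990).

The *local structure* of $v$ in $G$ is the pair $(N_G(v),K_G(v))$. Here $N_G(v)$ is the set of parents and children of $v$, and $K_G(v)$ is the set of parents that take part in a V-structure at $v$. The V-structures at $v$ are exactly the nonadjacent pairs in $K_G(v)$.

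A *report* for $v$ is any pair of sets $K_v\subseteq N_v\subseteq V\setminus\{v\}$. It is *correct for $G$* if $(N_v,K_v)=(N_G(v),K_G(v))$, and *wrong* otherwise.

We measure global error by
$$\mathrm{dist}(G,G')=\min\{|Y|: G-Y\equiv G'-Y\},$$
where $G-Y$ is the subgraph induced on $V\setminus Y$. This quantity obeys the triangle inequality and vanishes exactly on equivalent DAGs. Let $\mathrm{vol}(Y)=\sum_{v\in Y}(1+|N_{G^0}(v)|)$ and $P_G=\prod_vP(v\mid \mathrm{Pa}_G(v))$.

**Lemma 1. *Consequences of Near Equivalence.*** *Suppose $G-Y\equiv G^0-Y$. Every node outside $Y$ that has no neighbor in $Y$ in either graph has the same local structure in both. Moreover, $\mathrm{KL}(P\|P_G)\le \mathrm{vol}(Y)\ln r$.*

*Proof.* The first claim is immediate. Put $J(G)=\sum_v\mathrm{Ent}(v\mid\mathrm{Pa}_G(v))$, so that $\mathrm{KL}(P\|P_G)=J(G)-J(G^0)$. Delete all edges at $Y$ from both graphs. The resulting DAGs are equivalent and so have equal $J$ (Chickering, 1995). The deletion does not decrease $J(G)$. It changes at most $\mathrm{vol}(Y)$ terms of $J(G^0)$, each by at most $\ln r$. □

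We treat faithfulness one node at a time. For $\tau>0$, call $v$ **$\tau$-faithful** if the following hold for all sets $S$ of at most $k$ nodes, disjoint from the pair being tested:

1. $I(v;a\mid S)\ge\tau$ for every neighbor $a$ of $v$ in $G^0$.
2. $I(a;b\mid S)\ge\tau$ whenever $v\notin S$ and $a,b$ are distinct neighbors of $v$ that do not form a V-structure at $v$.

Each of these pairs is d-connected given $S$. So if $P$ is faithful to $G^0$, all nodes are $\tau$-faithful once $\tau$ is small enough. Let $F_\tau$ be the set of nodes that are not $\tau$-faithful. **We assume nothing about $F_\tau$.**

A *hole* is a chordless cycle of length at least four. A node is *simplicial* if its neighbors form a clique. A graph without holes is either complete or has two nonadjacent simplicial nodes (Dirac, 1961).

## 3. Local-to-Global BN Structure Learning

We begin with a local step that is correct at every $\tau$-faithful node. We then show how to assemble reports without knowing which of them are correct.

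### 3.1. Local Structure Learning

We use the local score $s(a,S)=-m\,\widehat{\mathrm{Ent}}(a\mid S)-m\tau|S|/2$. A set $S\subseteq V\setminus\{a,b\}$ with $|S|\le k$ *separates* $a$ and $b$ if $s(a,S\cup\{b\})<s(a,S)$. Equivalently, $\hat I(a;b\mid S)<\tau/2$. Algorithm 1 is a node-by-node form of the usual separating-set search (Spirtes et al., 2000).

> **Algorithm 1** `LocalReport`
>
> **Input:** data, target $v$, $k$, $\tau$
>
> $N_v\leftarrow\{a\ne v:$ no set separates $v$ and $a\}$
>
> $K_v\leftarrow\{a\in N_v:$ some set not containing $v$ separates $a$ from another node of $N_v\}$
>
> **Return:** $(N_v,K_v)$

The next estimate is standard (Antos & Kontoyiannis, 2001; Paninski, 2003).

**Lemma 2. *Accuracy of Local Scores.*** *Suppose $m\ge2r^j/\varepsilon$ and $m/\ln^2m\ge8\varepsilon^{-2}\ln(2(n+1)^j/\delta)$. With probability at least $1-\delta$, we have $|\widehat{\mathrm{Ent}}(S)-\mathrm{Ent}(S)|<\varepsilon$ for all $|S|\le j$.*

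*Proof.* The bias has magnitude $\mathbb E\,\mathrm{KL}(\hat P_S\|P_S)\le\mathbb E\,\chi^2(\hat P_S\|P_S)<r^j/m\le\varepsilon/2$. Changing one sample changes the estimate by at most $2\ln m/m$. By McDiarmid's inequality, a deviation of $\varepsilon/2$ from the mean has probability at most $2\exp(-m\varepsilon^2/(8\ln^2m))$. Take a union bound over $S$. □

**Theorem 1. *Local Correctness.*** *Suppose*
$$m\ge\frac{16r^{k+2}}{\tau},\qquad \frac{m}{\ln^2m}\ge\frac{512}{\tau^2}\ln\frac{2(n+1)^{k+2}}{\delta}.\tag{1}$$
*With probability at least $1-\delta$, we have $N_v\subseteq N_{G^0}(v)$ for all $v$, and every report outside $F_\tau$ is correct for $G^0$.*

*Proof.* Apply Lemma 2 with $j=k+2$ and $\varepsilon=\tau/8$. Every value $\hat I$ used is then at distance less than $\tau/2$ from $I$. Nonadjacent nodes are separated by a parent set, which gives the inclusion.

Let $v$ be $\tau$-faithful. Condition 1 gives $N_v=N_{G^0}(v)$. If $a\to v\leftarrow b$ is a V-structure, the parents of $a$ or of $b$ separate the two and do not include $v$. By condition 2, no other pair of neighbors is separated without $v$. Hence $K_v=K_{G^0}(v)$. □

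### 3.2. Local-to-Global Learning

From here on the reports are arbitrary. Let $H$ be the graph with $u\sim v$ when $u\in N_v$ and $v\in N_u$. For an edge of $H$, call the direction $u\to v$ *admissible* if

- (i) $v\notin K_u$;
- (ii) $u\in K_v$ or $K_v\subseteq N_u$;
- (iii) $K_u\subseteq N_v$ implies $K_u\subseteq K_v$.

An edge is *free* if both directions are admissible. If exactly one is admissible, that direction is a *forced arc*. A pair $u,v$ is a *conflict* if exactly one of them lists the other as a neighbor, or if it is an edge with no admissible direction.

**Lemma 3. *Orientation from Two Reports.*** *An edge $uv$ is free if and only if $K_u=K_v$. If $u\in K_v$ and the pair is not a conflict, then $u\to v$ is forced. If $u\to v$ is an arc of a DAG for which both reports are correct, then it is admissible.*

*Proof.* If both directions are admissible, (i) and (ii) give $K_v\subseteq N_u$ and $K_u\subseteq N_v$. Then (iii) gives $K_u=K_v$. Conversely, $K_u=K_v$ implies (i)–(iii) in both directions. The second claim follows from (i).

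For the third claim, (i) is clear. If $u\notin K_v$, then $u$ is adjacent to every other parent of $v$, which gives (ii). If $K_u\subseteq N_v$, acyclicity makes every member of $K_u$ a parent of $v$. Each member has a nonadjacent partner in $K_u$, which gives (iii). □

A triple $(a,v,b)$ is *open* if $a,b$ are distinct nonadjacent neighbors of $v$ in $H$ and $\{a,b\}\not\subseteq K_v$. The reports assert that open triples are not V-structures.

Define the *state digraph* $\mathcal D$ as follows. Its vertices, called *states*, are the ordered pairs $(a,v)$ with $a\sim v$. The *head* of $(a,v)$ is $v$. Its arcs, called *moves*, are:

- **M1:** $(a,v)\Rightarrow(v,b)$ if $v\to b$ is forced. Here $b=a$ is allowed.
- **M2:** $(a,v)\Rightarrow(v,b)$ if $(a,v,b)$ is open.
- **M3:** $(a,v)\Rightarrow(a,b)$ if $a\to v$ and $v\to b$ are forced and $a\sim b$.

M2 and M3 mirror the first two rules of Meek (1995). We write $\mathcal D[W]$ for the subgraph on the states whose two entries lie in $W$. Whether an arc is forced or a triple is open always refers to the original reports.

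Given positive integer costs $c_v$, we minimize $\sum_vc_vx_v$ over $x,y\ge0$ subject to
$$
\begin{aligned}
x_u+x_v&\ge1&&\text{for each conflict }u,v,\\
y_{uv}+y_{vu}+x_u+x_v&\ge1&&\text{for each edge }uv\text{ of }H,\\
y_{uv}+x_u+x_v&\ge1&&\text{for each forced arc }u\to v,\\
\textstyle\sum_{u\sim v}y_{uv}&\le k&&\text{for each }v,\\
\textstyle\sum_{(a,v)\in\mathcal C}x_v&\ge1&&\text{for each directed cycle }\mathcal C\text{ of }\mathcal D.
\end{aligned}\tag{2}
$$
The variable $x_v$ measures distrust of the report at $v$, and $y$ is a fractional orientation.

> **Algorithm 2** `Assemble`
>
> **Input:** reports, $k$, costs $c$
>
> **Step 1.** Solve (2), with optimal value $c^*$. Set $w_0=\max\{1,18kc^*\}$, $L=\log_2(8w_0)$, $\Lambda=1+\ln L$ and $\beta=1/(16\Lambda L)$.
>
> **Step 2.** Set $X_1=\{v:x_v\ge\beta\}$ and $W_1=V\setminus X_1$.
>
> **Step 3.** Use Lemmas 6 and 7 to find $X_2$ containing a head of every cycle of $\mathcal D[W_1]$. Set $X=X_1\cup X_2$.
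>
> **Step 4.** Orient $H-X$ as in Lemma 5, and add the nodes of $X$ as isolated nodes.
>
> **Return:** the resulting DAG $\hat G$, and $X$

The next two lemmas show that conflicts and cycles capture the obstructions to assembly.

**Lemma 4. *Every Obstruction Contains an Error.*** *Let $G$ be a DAG of in-degree at most $k$, and let $F$ be the set of nodes whose reports are wrong for $G$. Then $F$ meets every conflict and contains a head of every cycle of $\mathcal D$. Consequently $c^*\le c(F)$.*

*Proof.* Outside $F$, the graph $H$ has the adjacencies of $G$. By Lemma 3, there are no conflicts outside $F$, and forced arcs outside $F$ are arcs of $G$.

Suppose a cycle has all its heads outside $F$. Choose a state $(a,v)$ on it whose head is latest in a topological order of $G$, and let $b$ be the next head. Then $b\to v$ in $G$, so $v\to b$ is not forced. The move is therefore M2, and $(a,v,b)$ is open.

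Trace the cycle backwards from $(a,v)$. An M3 move preserves the first entry of a state, while the other moves set it to the previous head. Not all moves on the cycle are M3, so $a$ is one of its heads. Thus $a\notin F$ and $a\to v$ in $G$. Now $a\to v\leftarrow b$ is a V-structure, so $a,b\in K_v$. This contradicts openness.

The indicator of $F$ and the indicator of the arcs of $G$ therefore form a feasible solution of (2). □

**Lemma 5. *There Are No Other Obstructions.*** *Suppose $W$ contains no conflict and $\mathcal D[W]$ is acyclic. Then one can find in polynomial time an acyclic orientation of $H[W]$ whose V-structures at each $v$ are exactly the nonadjacent pairs in $K_v\cap W$.*

*Proof.* Call a node *removable* if, within $W$, it is neither the tail of a forced arc nor the middle of an open triple. It suffices to show that a nonempty $W$ has a removable node. Indeed, following Dor and Tarsi (1992), we direct all remaining edges into that node, delete it, and repeat. The hypotheses pass to subsets. The result is acyclic, contains all forced arcs, and makes no open triple a V-structure. By Lemma 3, every nonadjacent pair in $K_v\cap W$ becomes a V-structure.

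We work inside $W$. Let $Q$ be the set of tails of forced arcs. By Lemma 3, a path $a\sim v\sim b$ with distinct nonadjacent ends is open if one of its ends is outside $Q$. Also,

$$\text{no hole has all its consecutive triples open,}\tag{3}$$

since such a hole gives a cycle of M2 moves. If $Q$ is empty, there are thus no holes, and any simplicial node is removable.

Suppose $Q$ is nonempty. For $p\in Q$, let $A(p)$ be the set of heads of states reachable, in zero or more moves, from a state $(p,u)$ with $p\to u$ forced. If every $A(p)$ met $Q$, we could join such walks by M1 moves into an infinite walk. So we can fix $p\in Q$ such that $A=A(p)$ is disjoint from $Q$.

M1 and M3 can only be applied at a head in $Q$. Hence each $v\in A$ is the end of a sequence
$$p=u_0,u_1,\dots,u_j=v\tag{4}$$
in which $p\to u_1$ is forced, consecutive triples are open, and $u_1,\dots,u_j\in A$.

Let $Z$ be a connected component of $H[A]$. Let $B$ be the set of nodes outside $Z$ with a neighbor in $Z$, so that $B\cap A=\emptyset$. Let $E$ be the set of neighbors of $p$ in $Z$.

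All edges inside $Z$ are free, so the nodes $z\in Z$ share one set $K_z=K^*$, which is disjoint from $Z$. By (4), $Z$ contains a forced child of $p$. Therefore $K_p\ne K^*$, and $p\to e$ is forced for every $e\in E$.

*Claim A. Every $b\in B\setminus(K^*\cup\{p\})$ is adjacent to $p$ and to a node of $E$.*

Take a sequence (4) ending at a neighbor of $b$ in $Z$. Its nodes $u_1,\dots,u_j$ lie in $Z$. Suppose $b\sim u_i$ but $b\not\sim u_{i-1}$ for some $i\ge1$. Then $(u_{i-1},u_i,b)$ is open, which puts $b$ in $A$, a contradiction. By downward induction, $b$ is adjacent to $u_1$ and to $p$.

*Claim B. $H[E]$ is connected.*

Take a shortest path in $Z$ between two nodes of $E$. If it leaves $E$, one of its segments forms a hole with $p$. Every triple of that hole has an end in $Z$ and is open, contrary to (3).

*Claim C. Any two distinct nonadjacent nodes $b,b'\in B$ both lie in $K^*$.*

Suppose $b'\notin K^*$. First let $b\in K^*$, and take a neighbor $z\in Z$ of $b'$. The arc $b\to z$ is forced. The edge $b'z$ is not free, for otherwise $b\in K_{b'}$ and so $b\sim b'$. Since $z\notin Q$, the arc $b'\to z$ is forced. This gives the cycle
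$$(b,z)\Rightarrow(z,b')\Rightarrow(b',z)\Rightarrow(z,b)\Rightarrow(b,z),$$
a contradiction.

Now let $b\notin K^*$. By Claim A, neither node is $p$, and both are adjacent to $p$ and to $E$. By Claim B, there is a chordless path $b,e_1,\dots,e_i,b'$ with its interior in $E$. None of its nodes is in $K^*$, so its triples are open. Thus M2 moves lead from $(b,e_1)$ to $(e_i,b')$, and from $(b',e_i)$ to $(e_1,b)$.

A walk can also turn around at $b$:

- If the edge $be_1$ is not free, then $b\to e_1$ is forced, and M1 gives $(e_1,b)\Rightarrow(b,e_1)$.
- If it is free, then $K_b=K^*\ne K_p$, so the edge $bp$ is not free. Since $b\notin A$, the forced direction is $b\to p$. Then M1 and M3 give $(e_1,b)\Rightarrow(b,p)\Rightarrow(b,e_1)$.

The same holds at $b'$. We obtain a closed walk in $\mathcal D[W]$, and this contradiction proves Claim C.

To finish, form $H'$ from $H[Z\cup B]$ by making $B$ a clique. By Claim C, the ends of an added edge lie in $K^*$. They are then adjacent in $H'$ to all other nodes, so they lie on no hole. Any hole of $H'$ is therefore a hole of $H$. Since $B$ is a clique of $H'$, each of its triples has an end in $Z$ and is open. By (3), $H'$ has no hole.

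Dirac's theorem now gives a simplicial node $z$ of $H'$ outside the clique $B$. Any two neighbors of $z$ that are nonadjacent in $H$ are joined by an added edge, so they lie in $K^*=K_z$. Also $z\notin Q$. Hence $z$ is removable. □

It remains to break the cycles cheaply. One node may be the head of $n-1$ states, so an ordinary feedback vertex set algorithm on $\mathcal D$ could lose a factor of the maximum degree. We avoid this by showing that the moves at each node are described by a matrix of low rank. The construction adapts the sequential orthogonal representations of Lovász, Saks and Schrijver (1989).

**Lemma 6. *Low Rank of the Moves at a Node.*** *For each $v\in W_1$, one can construct in expected polynomial time a matrix $M_v$ over a finite field, of rank at most $18k$, with the following property. Its rows are the states of $\mathcal D[W_1]$ with head $v$, its columns are all states of $\mathcal D[W_1]$, and an entry is nonzero exactly when there is a move from its row to its column.*

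*Proof.* On $W_1$ we have $x_u<\beta<1/4$. By (2), $W_1$ contains no conflict, and each of its subsets $W$ spans at most $2k|W|$ edges. Also, each node has at most $2k$ forced parents in $W_1$, so $|K_v\cap W_1|\le2k$. By the edge bound, the neighbors of $v$ can be ordered so that each is adjacent to at most $4k$ earlier ones.

Fill the columns $(v,b)$ with $v\to b$ forced with ones. They have rank at most 1. Put ones at the M3 moves. These occupy different columns and at most $2k$ rows.

In a remaining column $(v,b)$, the entry in row $(a,v)$ must vanish exactly when $a=b$, $a\sim b$, or $a,b\in K_v$. List these rows and columns in the order of the corresponding neighbors. Each has a prescribed zero with at most $q=6k+1$ earlier ones.

Take a field $\mathbb F$ of size $2^{O(k\log n)}$ with $|\mathbb F|\ge8(n+1)^{q+1}$. We assign vectors in $\mathbb F^{2q+1}$ to the rows and columns in order, and use their inner products as entries. We maintain that any $q+1$ or fewer row vectors are linearly independent, and likewise for the column vectors.

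For a new row, choose a uniform vector in the subspace $\mathcal L$ orthogonal to the earlier columns with which it has a prescribed zero. Since $\dim\mathcal L\ge q+1$, the span of at most $q$ earlier rows meets $\mathcal L$ in a proper subspace. By the invariant, so does the orthogonal complement of any other earlier column. Each such subspace is hit with probability at most $1/|\mathbb F|$. Columns are treated symmetrically.

There are at most $2n(n+(n+1)^q)$ bad events, so the construction succeeds with probability at least $1/2$. We check the zero pattern and repeat if necessary. All other columns are zero. The total rank is at most $1+2k+(2q+1)\le18k$. □

The next proof follows the region-growing scheme of Seymour (1995) and Even et al. (1998), with matrix rank in the role of volume.

**Lemma 7. *Breaking All Cycles.*** *Given the matrices $M_v$, one can find in polynomial time a set $X_2$ that contains a head of every cycle of $\mathcal D[W_1]$ and has $c(X_2)\le64\Lambda Lw_0$. If there is no cycle, $X_2$ is empty.*

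*Proof.* Give a move out of a state with head $v$ the length $x_v<\beta\le1/48$. By (2), every closed walk with at least one move has length at least 1. For a set $U$ of states, define
$$w(U)=\sum_{v\in W_1}c_vx_v\,\mathrm{rank}\,M_v[U],$$
where $M_v[U]$ keeps the rows and columns in $U$. The function $w$ is monotone and at most $w_0$. We will use that the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

Let $\phi(z)=64\Lambda z\log_2(8z)$ for $z\ge1/8$, and $\phi(z)=0$ otherwise. We show by induction on $|U|$ that the cycles within $U$ can be hit at cost at most $\phi(w(U))$. If there are none, we remove nothing. Otherwise, fix a state $\sigma$ on a cycle and put $\bar w=w(U)$. Distances are measured within $U$.

*Choosing a direction.* Consider the ball of states at distance at most $3/8$ from $\sigma$, and the ball of states at distance at most $3/8$ to $\sigma$. A move from the first ball to the second would close a walk of length less than 1. List the rows and columns of the first ball and then those of the second; repetitions do not affect rank. For each $v$, the resulting matrix is block triangular. So the weights of the two balls sum to at most $\bar w$.

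Assume the first ball has weight at most $\bar w/2$. In the other case, the argument below applies with distances to $\sigma$ and with moves entering the ball in place of moves leaving it.

Let $d(\cdot)$ be the distance from $\sigma$. Let $U_R$ be the closed ball of radius $R$, and $f(R)=w(U_R)$. Let $T_R$ be the set of nodes $v$ such that some move from a state with head $v$ leaves $U_R$.

*Weight pays for cuts.* We claim that
$$\int_0^Rc(T_\rho)\,d\rho\le f(R+\beta).\tag{5}$$
Fix $v$. The radii $\rho$ with $v\in T_\rho$ form a finite union of left-closed intervals, which is empty if $x_v=0$. Greedily cover its part in $[0,R]$ by intervals $[\rho_i,\rho_i+x_v)$, $i=1,\dots,j$, with $v\in T_{\rho_i}$ and $\rho_{i+1}\ge\rho_i+x_v$.

For each $i$, choose a move $\alpha_i\Rightarrow\gamma_i$ where $\alpha_i$ has head $v$ and $d(\alpha_i)\le\rho_i<d(\gamma_i)$. All these states lie in $U_{R+\beta}$. For $i<i'$, we have $d(\gamma_{i'})>d(\alpha_i)+x_v$, so $\alpha_i\Rightarrow\gamma_{i'}$ is not a move. These rows and columns form a triangular submatrix with nonzero diagonal. Hence $j\le\mathrm{rank}\,M_v[U_{R+\beta}]$. Multiplying by $c_vx_v$ and summing over $v$ proves (5).

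The predecessor of $\sigma$ on its cycle has distance greater than $1-\beta$. So $T_\rho$ is nonempty for $\rho\le3/8$, and (5) gives $f(1/4)\ge1/4-\beta\ge1/8$.

*Choosing a radius.* Start with $R_0=1/4$, and put
$$\ell_i=\log_2\frac{\bar w}{f(R_i)},\qquad h_i=\frac1{8\Lambda\ell_i},\qquad R_{i+1}=R_i+h_i.$$
Stop at the first $i$ with $f(R_{i+1})\le2f(R_i)$.

While $R_i\le3/8$, we have $1\le\ell_i\le L$. Before stopping, each step decreases $\ell_i$ by more than 1. Thus $\sum_{j\le i}1/\ell_j\le1+\ln L=\Lambda$, which gives $R_{i+1}\le3/8$. By induction the radii never exceed $3/8$, and the process stops.

At the stopping index, $h_i\ge2\beta$. Averaging (5) over $[R_i,R_i+h_i/2]$ gives a radius $R$ in that interval with
$$c(T_R)\le\frac{2f(R_{i+1})}{h_i}\le32\Lambda\ell_if(R_i)\le64\Lambda z\log_2\frac{\bar w}{z},\qquad z=f(R).$$
The last inequality uses $f(R_i)\le z\le2f(R_i)$ and $z\le\bar w/2$.

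*Recursion.* Remove all states with heads in $T_R$. Let $U'$ and $U''$ be the remaining states inside and outside $U_R$. They are disjoint proper subsets of $U$, and every remaining cycle lies in one of them.

Clearly $w(U')\le z$. Also $z+w(U'')\le\bar w$. This holds term by term: for $v\notin T_R$ by block triangularity, and for $v\in T_R$ because $M_v[U'']$ has no rows. The total cost is therefore at most
$$64\Lambda\Big[z\log_2\frac{\bar w}z+z\log_2(8z)+(\bar w-z)\log_2(8\bar w)\Big]=\phi(\bar w).$$
There are at most $n^2$ splits. Each needs only shortest paths and matrix ranks for polynomially many distinct balls. □

**Theorem 2. *Error-Tolerant Assembly.*** *There is an absolute constant $C$ such that the following holds. On any reports, `Assemble` returns a DAG $\hat G$ and a set $X$ in expected polynomial time, with an exponent independent of $k$. For every DAG $G$ of in-degree at most $k$, if $F$ is the set of nodes whose reports are wrong for $G$, then*
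$$\hat G-(X\cup F)\equiv G-(X\cup F)\qquad\text{and}\qquad c(X)\le C\,\Psi(k\,c(F)).$$

*Proof.* The ellipsoid method solves (2), since a violated cycle constraint can be found by a shortest-cycle computation. The set $V\setminus X$ contains no conflict, and $\mathcal D[V\setminus X]$ is acyclic. So Step 4 succeeds by Lemma 5.

Outside $X\cup F$, both $\hat G$ and $G$ have the adjacencies of $H$. In both, the V-structures at $v$ are the nonadjacent pairs in $K_v$. This proves the equivalence.

If $F$ is empty, Lemma 4 shows that $x=0$ and that $\mathcal D$ is acyclic, so $X$ is empty. Otherwise Lemma 4 gives $w_0\le18k\,c(F)$, and
$$c(X)\le c^*/\beta+64\Lambda Lw_0\le80\Lambda Lw_0\le C\,\Psi(k\,c(F)).\qquad\square$$

Theorem 2 makes no statistical assumption. For example, $G$ may be the DAG that a global exact learner with parent limit $k$ would return on the same data. Taking $G=G^0$ gives our main result.

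**Theorem 3. *Soundness and Completeness without Faithfulness.*** *Let $P$ be any distribution Markov to a DAG $G^0$ of in-degree at most $k$, and let $m$ satisfy (1). Run `LocalReport` at every node and then `Assemble`. With probability at least $1-\delta$, every adjacency of $\hat G$ is an adjacency of $G^0$, and the following hold for an absolute constant $C$.*

*(a) With unit costs,*
$$\mathrm{dist}(\hat G,G^0)\le C\,\Psi(k|F_\tau|).$$

*(b) With costs $c_v=1+|N_v|$, all but $C\,\Psi(k\,\mathrm{vol}(F_\tau))$ nodes have the same local structure in $\hat G$ as in $G^0$, and*
$$\mathrm{KL}(P\|P_{\hat G})\le C\,\Psi(k\,\mathrm{vol}(F_\tau))\ln r.$$

*In particular, $\hat G\equiv G^0$ if $F_\tau$ is empty.*

*Proof.* On the event of Theorem 1, $H$ has no false adjacency, and the set $F$ of wrong reports lies in $F_\tau$. Put $Y=X\cup F$. Part (a) follows from Theorem 2.

For (b), we have $c_v\le1+|N_{G^0}(v)|$, with equality outside $F$. Hence $c(F)\le\mathrm{vol}(F_\tau)$ and $\mathrm{vol}(Y)\le c(X)+\mathrm{vol}(F_\tau)$. Apply Theorem 2 and Lemma 1. □

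For faithful $P$, take $\tau=m^{-1/4}$ and $\delta=1/m$. For all large $m$, condition (1) holds and $F_\tau$ is empty. This recovers the conclusion of the GGSL theorem.

### 3.3. Case Study

Let $G^0$ be a directed path $b\to e_1\to\dots\to e_j\to b'$ with $j\ge2$, together with a node $p$ that is a parent of all the others. It has no V-structure. Suppose the only mistake is the report $K_p=\{b,b'\}$.

The neighbor sets are symmetric, and there is no conflict. The forced arcs are $b\to p$, $b'\to p$ and all $p\to e_i$, and they are acyclic. Yet no DAG fits the reports. Acyclicity requires $b\to e_1$ and $b'\to e_j$, which puts a false V-structure somewhere on the path. The state digraph records this obstruction as the cycle
$$(b,p)\Rightarrow(b,e_1)\Rightarrow\dots\Rightarrow(e_j,b')\Rightarrow(b',p)\Rightarrow(b',e_j)\Rightarrow\dots\Rightarrow(e_1,b)\Rightarrow(b,p).$$
With unit costs, Theorem 2 resolves it by discarding $O(1)$ nodes, however long the path is.

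### 3.4. Complexity and Performance Discussion

The local step makes $O(n^{k+2})$ score comparisons in total, each on at most $k+2$ variables. Any faster local learner can be substituted in Theorem 2.

With unlimited time, one could return the DAG that agrees with the most reports. If $t$ reports are wrong, its distance from $G^0$ is at most $2t$. We now show that a linear loss is necessary, and that the remaining factors are tied to a classical approximation problem.

A *feedback vertex set* of a digraph meets every directed cycle. To our knowledge, the best polynomial-time guarantee is a set of size $O(\Psi(\mathrm{opt}))$ (Seymour, 1995; Even et al., 1998). Under the Unique Games Conjecture, approximation within any constant factor is NP-hard (Svensson, 2013). Feedback problems also underlie the hardness result of Chickering et al. (2004).

**Theorem 4. *Limits of Error Tolerance.*** *Write $t=|F_\tau|$.*

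*(a) Even given $P$ exactly, no algorithm can guarantee $\mathrm{dist}(\hat G,G^0)<t/6$ when $t$ is a positive multiple of 3.*

*(b) Let $g$ be nondecreasing, $k=4$ and $\tau=\ln2$. Suppose a randomized polynomial-time learner achieves $\mathrm{dist}(\hat G,G^0)\le g(t)$ with probability $2/3$ on all networks whose degrees and alphabet sizes are below a suitable absolute constant. Then a feedback vertex set of size $O(\mathrm{opt}+g(O(\mathrm{opt})))$ can be found in randomized polynomial time. Under the Unique Games Conjecture, $g(t)=O(t)$ is therefore impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* (a) Take $t/3$ independent triples of bits, each uniform subject to $a\oplus b\oplus v=0$. This distribution is Markov to the DAG with $a\to v\leftarrow b$ in each triple, and also to the DAG with $a\to b\leftarrow v$ in each triple. In both, all $t$ nodes fail to be $\tau$-faithful. The two DAGs are at distance at least $t/3$, so any output is at distance at least $t/6$ from one of them.

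(b) Given a loopless digraph, replace each vertex $u$ by an in-tree with root $i_u$, an out-tree with root $o_u$, and an arc $i_u\to o_u$. The trees have branching at most two, and have one non-root leaf for each arc entering or leaving $u$, respectively. Each original arc becomes an arc between the corresponding leaves. Call these nodes *main*, and give each main node $z$ a new private parent $z^\circ$. The resulting digraph $\Gamma$ has bounded degree.

Create an independent fair bit for each edge of $\Gamma$, and for each two-edge path that is not of the form $a\to z\leftarrow b$. The nodes of that edge or path *hold* the bit. The value of a variable is the tuple of bits it holds. This defines an efficiently samplable distribution $P$ with bounded alphabets.

Let $S$ be a minimum feedback vertex set. For each $u\in S$, reverse $i_u\to o_u$ and add arcs from $o_u$ to all $\Gamma$-parents of $i_u$. Call the result $G^0$.

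For $u\in S$, the in-tree of $u$ together with its private parents is acyclic and has no outgoing arc. All new arcs enter such sets. A cycle of $G^0$ would thus give a cycle of the original digraph avoiding $S$. So $G^0$ is a DAG, and its in-degree is at most 4.

For every bit, exactly one holder has no parent among the other holders. If the holders include both $i_u$ and $o_u$ for some $u\in S$, that holder is $o_u$. Otherwise the edge or path keeps its arcs from $\Gamma$. Each variable can therefore be generated by copying bits from its parents and drawing fresh ones. Hence $P$ is Markov to $G^0$.

A bit held by $a$ and $b$, and by no node of a conditioning set, contributes $\ln2$ to their conditional mutual information. So a node is $\tau$-faithful unless it or one of its neighbors is an end of a changed arc. Thus $t=O(\mathrm{opt})$.

Run the learner on samples from $P$; this requires no knowledge of $S$. Output every $u$ for which some arc of $\Gamma$ between main nodes, ending in one of the trees of $u$, is missing from $\hat G$. Since $\hat G$ is acyclic, the output is a feedback vertex set.

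Let $Y$ attain $\mathrm{dist}(\hat G,G^0)$, and consider an arc $a\to z$ between main nodes. If $a,z,z^\circ$ avoid $Y$ and the ends of changed arcs, then $a\to z\leftarrow z^\circ$ is a V-structure of $G^0-Y$, and so it belongs to $\hat G$. Degrees are bounded, so the output has size $O(|Y|+\mathrm{opt})$. □

## 4. Networks with Random Parameters

We now consider a setting where guarantees based on a uniform margin are weak. Draw the rows of all conditional probability tables independently and uniformly from their simplices. Already for a perfect matching of binary variables, the weakest edge has mutual information $n^{-\Omega(1)}$ with high probability. Strong-faithfulness bounds then require polynomially many samples. Theorem 2 needs only most nodes to be well behaved.

**Theorem 5. *Almost Exact Recovery.*** *Fix $r$ and $\Delta\ge1$. There are constants $C,\gamma>0$ and an expected polynomial-time learner with the following property. For every DAG $G^0$ of degree at most $\Delta$ with random tables, and every $m\ge C\ln^3n$,*
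$$\mathbb E\,\mathrm{dist}(\hat G,G^0)\le C\,n\,m^{-\gamma}\ln^2n.$$
*The same bound holds for the expected number of wrong local structures in $\hat G$, and for $\mathbb E\,\mathrm{KL}(P\|P_{\hat G})$. All three are $o(n)$ with polylogarithmically many samples.*

*Proof.* Constants may depend on $r$ and $\Delta$. Put $k=\Delta$, $\tau=m^{-1/4}$ and $\lambda=\tau/(2\Delta^2)$. The Markov blanket $\mathrm{MB}(a)$, consisting of the parents, children and spouses of $a$, has at most $\Delta^2$ nodes.

For each $a$, let $B_a$ minimize $\widehat{\mathrm{Ent}}(a\mid B)+\lambda|B|$ over sets $B\subseteq V\setminus\{a\}$ with $|B|\le\Delta^2$. Run Algorithm 1 with two restrictions: $N_v\subseteq B_v$, and a set may separate $a,b$ only if it lies in $B_a$ or in $B_b$. Then run `Assemble` with unit costs.

By Lemma 2, with probability at least $1-1/m$, all entropies of at most $\Delta^2+2$ variables are accurate to within $\lambda/5$. We call this the accuracy event.

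Call $(a,b,S)$ a *short dependence* if $a,b$ are adjacent, or are joined by a two-edge path whose middle node is a noncollider outside $S$ or a collider in $S$. Call $v$ *regular* if $I(a;b\mid S)\ge\tau$ for every short dependence contained within skeleton distance 6 of $v$.

*On the accuracy event, regular nodes report correctly.* Let $a$ be within distance 2 of a regular node $v$, and let $b\in\mathrm{MB}(a)$. Put $S=(\mathrm{MB}(a)\cup\mathrm{MB}(b))\setminus\{a,b\}$. The Markov property and regularity give
$$I(a;b\mid V\setminus\{a,b\})=I(a;b\mid S)\ge\tau.$$
So any $B$ that omits $b$ has $\mathrm{Ent}(a\mid B)\ge\mathrm{Ent}(a\mid\mathrm{MB}(a))+\tau$. Its objective exceeds that of $\mathrm{MB}(a)$ by at least $\tau/2-4\lambda/5>0$. A proper superset of $\mathrm{MB}(a)$ loses at least $\lambda/5$. Hence $B_a=\mathrm{MB}(a)$.

All parent sets needed in the proof of Theorem 1 are thus available, and all dependences needed there are short dependences near $v$. That proof shows that the report at $v$ is correct.

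*Most nodes are regular.* Fix a short dependence, and condition on all tables except those of $S$ and of the connecting path. Write $S=0$ for the event that all variables in $S$ equal 0, and put
$$\pi=P(a{=}1,b{=}1,S{=}0)\,P(S{=}0)-P(a{=}1,S{=}0)\,P(b{=}1,S{=}0).$$
This is a polynomial of bounded degree in boundedly many free parameters. Pinsker's inequality gives $I(a;b\mid S)\ge2\pi^2$.

The polynomial takes a value of at least $1/16$, whatever the other tables are. To see this, make the nodes of $S$ off the path constantly 0. If the path has no collider, copy one fair bit along it, which gives $\pi=1/4$. Otherwise make $a,b$ independent fair bits and the collider their parity, which gives $\pi=1/16$.

Brudnyi and Ganzburg (1973) proved that a polynomial $\pi$ of degree at most $j$, evaluated at a uniform point of a convex body in $\mathbb R^q$, satisfies
$$\Pr(|\pi|\le\eta)\le4q\,(\eta/\sup|\pi|)^{1/j}.$$
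Taking $\eta=\sqrt\tau$ gives $\Pr(I(a;b\mid S)<\tau)=O(m^{-\gamma})$ for some $0<\gamma<1$. Each node has boundedly many short dependences within distance 6. The expected number of wrong reports is therefore $O(nm^{-\gamma})$, including the case where the accuracy event fails.

Finally, $\Psi(kt)=O(t\ln^2n)$ for $t\le n$, so Theorem 2 bounds the expected distance. Both graphs have degree at most $\Delta^2$, and Lemma 1 gives the other two bounds. □

## 5. Discussion and Conclusion

We have replaced an all-or-nothing guarantee for local-to-global learning by one that holds for every discrete distribution Markov to a DAG of bounded in-degree. The global error is nearly linear in the number of local failures. For fixed $k\ge4$, improving its order of growth would also improve the approximation of directed feedback vertex set.

The guarantee concerns adjacencies, V-structures and fit to the distribution. It does not bound how many edges change between compelled and reversible, since one undetectable V-structure can compel an arbitrarily long chain. We leave open whether the factor $k$ can be removed, and we have not evaluated the procedure experimentally.
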